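# Edge reversals in Henneberg sequences for minimally persistent formations: a sharp bound and a hardness result

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many edges must be reversed when a two-dimensional minimally persistent graph is grown by vertex additions and edge splittings, all intermediate graphs being minimally persistent. Hendrickx, Fidan, Yu, Anderson and Blondel showed that one reversal is sometimes needed, and asked whether a bounded number per operation always suffices. We show that the worst case is $n/6+O(1)$. Every minimally persistent graph on $n$ vertices can be built with at most $n/6$ reversals per operation, and for every $L\ge1$ there is one on $6L+18$ vertices whose last operation must reverse at least $L$ edges. We also prove that, for every fixed $\varepsilon>0$, it is NP-hard to distinguish the graphs that can be built without any reversal from those that require $n^{1-\varepsilon}$ reversals in a single operation. In particular, recognizing the graphs generated by the two standard directed Henneberg operations is NP-complete.

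## 1 Introduction

A group of autonomous agents in the plane can hold its shape by keeping some inter-agent distances constant. When each such distance is the responsibility of one agent, the constraints form a directed graph, in which the edge $(i,j)$ means that $i$ keeps its distance to $j$. The graphs for which this preserves the shape are called *persistent* [6]. The minimally persistent ones are the orientations of minimally rigid graphs in which no out-degree exceeds two.

Minimally rigid graphs can be grown from one edge by vertex additions and edge splittings [10, 12]. Both operations have standard directed versions [4], but these do not generate all minimally persistent graphs. Hendrickx, Fidan, Yu, Anderson and Blondel [5] recovered the whole class with a set of operations in which an edge splitting may also reverse a directed path. Each reversal hands a constraint from one agent to another, so one would like to use few of them. The paths in [5] have unrestricted length, whereas the lower bound given there is a single reversal. The authors ask whether a number of reversals independent of the size of the graph is always enough. We know of no better published bounds. (See [7] for a journal paper by the same authors on these operations.)

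In this paper, *we show that the number of reversals needed in one operation is $n/6+O(1)$ in the worst case*. The lower bound applies to every set of operations that act on the underlying undirected graph as vertex additions and edge splittings. We then ask whether a given graph can at least be built about as economically as that graph permits. Unless P = NP, no polynomial-time algorithm can do so: it is NP-hard to tell whether a graph needs no reversal at all or $n^{1-\varepsilon}$ in one operation.

Path reversal is also the basic move of the pebble game [8, 11]. Linear lower bounds on reversals are known for bounded out-degree orientations maintained under edge insertions and deletions [2], even for out-degree two on outerplanar graphs [3, Section 6.3]. We use the same elementary idea, that an edge is expensive to insert when all spare out-degree is far away. In those results an adversary chooses the updates. Here the builder chooses the whole sequence, so every choice has to be made expensive at once. The closest hardness result that we know concerns the number of cycle reversals between two orientations of one fixed graph [1].

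In Section 2, we recall the necessary facts and define the cost of an operation. Section 3 gives the graphs that require many reversals, and Section 4 proves the matching upper bound. The hardness result is proved in Section 5, which relies only on Section 2. We close with some remarks in Section 6.

## 2 Henneberg sequences and their cost

### 2.1 Minimally rigid graphs

All graphs have a simple underlying undirected graph, and the notions of this subsection ignore directions. For a set $W$ of vertices, let $e(W)$ be the number of edges that it spans, and put $\delta(W)=2|W|-e(W)$. By Laman's theorem [10], a graph $G=(V,E)$ is *minimally rigid* if and only if $\delta(V)=3$ and $\delta(W)\ge3$ whenever $|W|\ge2$.

In such a graph, a set $W$ is *tight* if $\delta(W)=3$. Two tight sets are *separate* if they share at most one vertex. We use the following standard facts, the first two often without mention.

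* **(T1)** If two tight sets are not separate, their union and intersection are tight, and every edge spanned by the union is spanned by one of the two sets.
* **(T2)** A vertex outside a tight set has at most two neighbors in it, and if it has two, adding it gives a tight set. In a tight set with at least three vertices, every vertex has at least two neighbors, and deleting one that has exactly two gives a tight set.
* **(T3)** If $W$ is tight, then $\sum_{v\in W}(4-\deg_W v)=6$, where $\deg_W v$ counts the neighbors of $v$ in $W$.

Fact (T1) holds because $\delta(W)+\delta(W')-\delta(W\cup W')-\delta(W\cap W')$ is the number of edges between $W\setminus W'$ and $W'\setminus W$. The other two are direct counts.

A *reverse vertex addition* deletes a vertex of degree 2, and always preserves minimal rigidity. A *reverse edge splitting* deletes a vertex $i$ of degree 3 and joins two of its neighbors. It preserves minimal rigidity if and only if no tight set avoiding $i$ contains these two neighbors. Such a pair is called *admissible*. Every vertex of degree 3 has an admissible pair of neighbors [10, 12].

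### 2.2 Minimally persistent graphs

A directed graph is *minimally persistent* if and only if it is minimally rigid and every out-degree $d^+(v)$ is at most 2 [6]. A vertex $v$ has $2-d^+(v)$ *degrees of freedom*, and there are three in total. Counting edges by their tails gives

$$\delta(W)=(\text{degrees of freedom in }W)+(\text{number of edges leaving }W).\tag{1}$$

The minimally persistent graph on two vertices is the *seed*.

As in [5], $\mathcal S$ denotes the set of the two standard operations. The *standard vertex addition* adds a vertex with edges to two distinct existing vertices. The *standard edge splitting* takes an edge $(j,k)$ and a third vertex $l$, and replaces the edge by a new vertex $i$ with edges $(j,i),(i,k),(i,l)$. Both preserve minimal persistence.

### 2.3 The cost of an operation

A *reduction* of a minimally persistent graph $G$ is a minimally persistent graph $G'$ that is obtained from $G$, when directions are ignored, by a reverse vertex addition or a reverse edge splitting. Its *cost* is the number of edges that occur in both graphs with opposite directions. In the terms of [5], $G$ arises from $G'$ by a *generalized* vertex addition or edge splitting, and this operation is *confined* when the cost is zero.

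A *directed Henneberg sequence* for $G$ is a sequence $G_2,\dots,G_n=G$ in which $G_2$ is a seed and each graph is a reduction of the next. Let $r(G)$ be the least $b$ for which $G$ has such a sequence with all costs at most $b$. Let $\rho(n)$ be the maximum of $r(G)$ over the minimally persistent graphs with at most $n$ vertices.

The next two lemmas relate costs to distances. Distances are always measured along directed paths.

**Lemma 1.** *Let $i$ be a vertex of degree 3 in a minimally persistent graph $G$, and $\{k,l\}$ an admissible pair of its neighbors. Let $P$ be a directed path in $G-i$, possibly of length zero, from $k$ to a vertex of out-degree at most 1 in $G-i$. Deleting $i$, reversing $P$ and adding $(k,l)$ gives a reduction whose cost is the length of $P$.*

*Proof.* The resulting graph is minimally rigid. Compared with $G-i$, only the last vertex of $P$ changes its out-degree, which increases by one. ∎

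We call these reductions, together with the deletions of vertices of degree 2, *path reductions*.

**Lemma 2.** *Let $G$ and $G'$ be minimally persistent, and let $k,l$ be vertices of both that are adjacent in $G'$ but not in $G$. Suppose that every vertex at distance less than $L$ from $\{k,l\}$ in $G$ has two outgoing edges in $G$, both of which occur in $G'$ in some direction. Then at least $L$ of these edges are reversed in $G'$.*

*Proof.* For $0\le s<L$, let $Z$ be the set of vertices at distance at most $s$ from $\{k,l\}$ in $G$. Consider the $2|Z|$ edges of $G$ with tail in $Z$, together with the edge joining $k$ and $l$. In $G'$, one of these $2|Z|+1$ edges has its tail outside $Z$. It is a reversed edge whose head in $G$ is at distance exactly $s+1$. Different values of $s$ thus give different edges. ∎

## 3 Necessary reversal of many edges

We construct graphs in which every removable vertex has only one admissible pair, and this pair is far from every degree of freedom.

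A *chain of length $m$* consists of $m$ levels $\{a_s,a'_s\}$, $1\le s\le m$, all four edges from each level to the next, and the edge $(a_m,a'_m)$. It is minimally rigid, since it grows from this last edge by vertex additions.

Fix $L\ge1$. An *arm* consists of a chain of length $L$, vertices $j_1,\dots,j_5$ and $i_1,\dots,i_4$, the edges $(a_L,j_1)$ and $(a'_L,j_1)$, and the edges

$$(j_h,i_h),\quad (j_h,j_{h+1}),\quad (i_h,j_{h+1}),\quad (i_h,l_h)\qquad(1\le h\le4),$$

where $l_1=l_2=a_1$ and $l_3=l_4=a'_1$. If directions are ignored, the arm grows from its chain by adding $j_1,i_1,j_2,\dots,i_4,j_5$ in this order, each with two edges. It is therefore minimally rigid.

The graph $H_L$ is made of two arms and a *trunk*, which is a chain of length $L+1$ with levels $\{c_s,c'_s\}$. For the first arm, we identify $j_5$ with $c_1$ and add the edge $(a'_L,c_{L+1})$. For the second, we identify $j_5$ with $c'_1$ and add $(a'_L,c'_{L+1})$.

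**Proposition 1.** *The graph $H_L$ is minimally persistent and has $6L+18$ vertices. Each of its reductions has cost at least $L$.*

*Proof.* There are $2(L+1)+2(2L+8)$ vertices, and no out-degree exceeds 2.

Attaching an arm joins two minimally rigid graphs by one common vertex $p$ and one extra edge avoiding $p$. This preserves minimal rigidity. Indeed, let $W$ be a set contained in neither part, and let $W_1,W_2$ be its intersections with the two parts. If $p\notin W$, then $\delta(W)\ge\delta(W_1)+\delta(W_2)-1\ge3$. If $p\in W$, both intersections have at least two vertices, and $\delta(W)\ge\delta(W_1)+\delta(W_2)-3\ge3$, with equality for the whole vertex set. So $H_L$ is minimally persistent.

The eight vertices $i_h$ have degree 3, and all others have degree at least 4. A reduction thus deletes some $i_h$. The vertices $j_h$ and $j_{h+1}$ are adjacent. The vertices $j_h$ and $l_h$ lie in a tight set avoiding $i_h$, namely the part of the arm built before $i_h$. Hence the new edge joins $j_{h+1}$ and $l_h$.

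In fewer than $L$ steps from these two vertices, one can reach only the chain of the same arm, its vertices $j_{h'},i_{h'}$ with $h'>h$, and the first $L$ levels of the trunk. All these vertices have out-degree 2, and none has an edge to $i_h$. Lemma 2 gives the bound. ∎

This answers the question of [5].

**Corollary 1.** *No set of generalized vertex additions and edge splittings with a uniformly bounded number of reversals builds all minimally persistent graphs, through minimally persistent graphs, from finitely many initial graphs.*

## 4 A matching upper bound

We now show that no construction can improve the factor 6. Until Theorem 1, we assume that $G=(V,E)$ is minimally persistent with $n\ge3$ vertices, and that *all its path reductions have cost at least $L\ge2$*. We find two parts of $G$ that play the role of the arms, and then count the vertices inside and outside them.

Let $F$ be the set of vertices having a degree of freedom, and $D(v)$ the distance from $v$ to $F$. For $v\in W$, define the *weight* $\omega_W(v)$ as 2 minus the number of edges from $v$ to $W$. It counts the degrees of freedom of $v$ and the edges from $v$ that leave $W$. The weights in $W$ sum to $\delta(W)$.

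### 4.1 Blocks

By our assumption, $G$ has no vertex of degree 2. Let $i$ have degree 3. An admissible pair cannot contain an in-neighbor of $i$, as Lemma 1 would then give cost zero. So $i$ has two out-neighbors $k,l$ and one in-neighbor $j$, and $\{k,l\}$ is its only admissible pair.

A shortest path from $\{k,l\}$ to $F\cup\{j\}$ avoids $i$, because $i$ can be entered only from $j$. By Lemma 1,

$$\text{every directed path from }k\text{ or }l\text{ to }F\cup\{j\}\text{ has length at least }L.\tag{2}$$

In particular, $D(i)>L$.

For $x\in\{k,l\}$, let $R_x$ be the smallest tight set containing $j$ and $x$. It exists by (T1), and it avoids $i$ because $\{j,x\}$ is not admissible. We call $R_k$ and $R_l$ the *sides* of $i$. No tight set avoiding $i$ contains all of $j,k,l$. Therefore, by (T1),

$$\text{a tight set that avoids }i\text{ and contains one side meets the other side only in }j.\tag{3}$$

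The *block* of $i$ is $B=R_k\cup R_l\cup\{i\}$. By (3), $|B|=|R_k|+|R_l|$. The edges of the two sides and the three edges at $i$ already number $2|B|-3$. So $B$ is tight and spans no other edge. It is the smallest tight set containing $i$ and its neighbors.

It follows that $\omega_B(i)=0$, that $\omega_B(v)=\omega_{R_x}(v)$ for $v\in R_x\setminus\{j\}$, and that

$$\omega_{R_k}(j)+\omega_{R_l}(j)=3+\omega_B(j).\tag{4}$$

Thus $j$ has positive weight in both sides, and weight 2 in at least one. A side in which $j$ has weight 2 is a *core*.

We call $R_x$ *long* if $x$ has an edge to a vertex of $R_x$. A core is long, since its weights sum to 3. A block is *double* if both its sides are long, and *simple* otherwise. It is *minimal* if it properly contains no block.

**Lemma 3.** *The graph $G$ has two separate minimal blocks.*

*Proof.* We first show that every tight set $W\ne V$ is separate from some block. We may take $W$ maximal among the tight sets other than $V$. Exactly $2|V\setminus W|$ edges meet $V\setminus W$, and at least one of them also meets $W$. Hence some $i\notin W$ has degree 3. If its block $B$ is separate from $W$, we are done.

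Otherwise $W\cup B=V$ by maximality, and $W\cap B$ spans an edge, which lies in a side of $i$, say $R_k$. The set $W\cup R_k$ is tight and avoids $i$, so $R_k\subseteq W$. By (3), $R_l\cap W=\{j\}$. Every edge is spanned by $W$ or by $B$. So the vertices of $R_l\setminus\{j\}$ have all their neighbors in $R_l$, except that $l$ is also adjacent to $i$.

As $l$ has degree at least 3, we have $|R_l|\ge3$. The vertices $j$ and $l$ then contribute at most 4 to the sum (T3) for $R_l$. Some other vertex of $R_l$ therefore has degree 3 in $G$, with all its neighbors in $R_l$. Its block lies in $R_l$ and is separate from $W$.

Applying this statement to the two ends of an edge gives a block other than $V$. Applying it to that block gives a second block, separate from the first. Each of the two contains a minimal block. ∎

**Lemma 4.** *Let $B,B'$ be separate minimal blocks. If $B$ is double and contains at least two degrees of freedom, then some core is separate from both $B$ and $B'$.*

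*Proof.* Let $B$ be the block of $i$, with $j,k,l$ as above.

*At least five vertices of $B$ have a neighbor outside $B$.* Each side has at least three vertices, because it is long and, by (2), neither $k$ nor $l$ has an edge to $j$. By (T2) and the minimality of $R_x$, every vertex of $R_x\setminus\{j,x\}$ has at least three neighbors in $R_x$. So every vertex of $B$ has at least three neighbors in $B$, and $j$ has at least five. By (T3), at least five vertices $v\ne i$ have exactly three. Such a vertex lies in some $R_x\setminus\{j\}$. If it had no neighbor outside $B$, its block would lie in the tight set $R_x\cup\{i\}$, contrary to the minimality of $B$.

*Every vertex $i'\notin B$ of degree 3 has a core separate from $B$.* Let $j'$ be its in-neighbor, $R$ a core of $i'$, and $\tilde R$ its other side. Suppose that $R$ is not separate from $B$. Then $B\cup R$ is tight and avoids $i'$, so it meets $\tilde R$ only in $j'$. This set contains two degrees of freedom, and the edge $(j',i')$ leaves it. By (1), no other edge leaves it. Hence $j'$ has no edge to $\tilde R$, and $\tilde R$ is a core separate from $B$.

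Now suppose that the lemma fails. Let $W$ be maximal among the tight sets that contain $B'$ and are separate from $B$. Take any $i'\notin B$ of degree 3, and a core $R$ of $i'$ separate from $B$. Then $R$ is not separate from $B'$. By (T1), $W\cup R$ is tight and spans no edge of $B$, so it is separate from $B$. Thus $R\subseteq W$. The vertex $i'$ has two neighbors in $W$, and (T2) and maximality give $i'\in W$.

Consequently, all vertices of $Z=V\setminus(B\cup W)$ have degree at least 4. Put $c=|B\cap W|\in\{0,1\}$. The number of edges spanned by neither $B$ nor $W$ is

$$(2n-3)-(2|B|-3)-(2|W|-3)=2|Z|+3-2c.$$

At least $4|Z|$ of their ends lie in $Z$, so at most $6-4c$ lie in $B\cup W$. By the first step, at least $5-c$ lie in $B\setminus W$. This excludes $c=1$. If $c=0$, the number of ends in $W$ is $\delta(W)+\delta(V\setminus W)-\delta(V)\ge3$, and $5+3>6$ is again a contradiction. ∎

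### 4.2 The size of a block

For a block $B$, put

$$\lambda_t(B)=\sum_{v\in B,\ D(v)\le t}\omega_B(v),\qquad \Lambda(B)=\sum_{t=0}^{L-2}\lambda_t(B).$$

The next lemma shows that a block is larger when more of its weight is close to $F$.

**Lemma 5.** *Every core $R$ satisfies $2|R|\ge3L+1$. Every block $B$ satisfies $2|B|\ge3L+5+\Lambda(B)$. If $B$ is double, then $2|B|\ge5L+3+\Lambda(B)$. If $B$ is simple, then $\lambda_t(B)\le1$ for $t<L$.*

*Proof.* Let $R=R_x$ be a long side. Let $\mu_t(R)$ be the total weight in $R$ of its vertices $v\ne j$ with $D(v)\le t$. In the subgraph induced by $R$, let $N_s$ be the number of vertices at distance exactly $s$ from $x$, and $Z_s$ the set of those at distance at most $s$.

Let $1\le s\le L-1$. Since $R$ is long, $|Z_s|\ge2$, so $\delta(Z_s)\ge3$. Now $\delta(Z_s)$ is the sum of $\omega_R$ over $Z_s$ plus the number of edges from $Z_s$ to $R\setminus Z_s$. These edges are therefore at least as many as the total weight of $R\setminus Z_s$, and they number at most $N_sN_{s+1}$.

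By (2), $Z_s$ contains neither $j$ nor any vertex with $D(v)\le L-1-s$. Hence

$$N_sN_{s+1}\ge\omega_R(j)+\mu_{L-1-s}(R).$$

The right side is 1, 2 or 3, and in each case $N_s+N_{s+1}$ exceeds it by at least one. Also $N_0,N_1,N_L\ge1$. Summing gives

$$2|R|\ge2N_0+N_1+N_L+\sum_{s=1}^{L-1}(N_s+N_{s+1})\ge4+\sum_{t=0}^{L-2}\bigl(1+\omega_R(j)+\mu_t(R)\bigr).\tag{5}$$

For a core, this is at least $3L+1$.

If $B$ is double, we add (5) for its two sides and use (4). We obtain $2|B|\ge8+5(L-1)+\Lambda(B)$, which implies both bounds.

If $B$ is simple, say $R_k$ is not long, then $R_l$ is a core and $\omega_B(k)=2$. The remaining unit of weight of $B$ lies in $R_l\setminus\{j\}$. As $D(k)\ge L$, we have $\lambda_t(B)=\mu_t(R_l)\le1$ for $t<L$. Finally, $|B|\ge|R_l|+2$ and (5) give $2|B|\ge8+3(L-1)+\Lambda(B)$. ∎

### 4.3 Obtaining all minimally persistent graphs with $n/6$ reversals per operation

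**Proposition 2.** *If all path reductions of a minimally persistent graph on $n\ge3$ vertices have cost at least $L\ge2$, then $n\ge6L$.*

*Proof.* Take separate minimal blocks $B,B'$, and put $Y=V\setminus(B\cup B')$.

Suppose first that $Y\cap F=\emptyset$. Then one block, say $B$, contains at least two degrees of freedom. So $\lambda_t(B)\ge2$ for all $t\ge0$. By Lemma 5, $B$ is double and $2|B|\ge7L+1$. Lemma 4 provides a core $R$ separate from both blocks, and

$$2n\ge2|B|+2|B'|+2|R|-6\ge13L+1.$$

Suppose now that $Y$ contains $\varphi\ge1$ degrees of freedom. Let $y_t$ be the number of vertices of $Y$ with $D(v)=t$, and put $\sigma_t=\lambda_t(B)+\lambda_t(B')$. Counting degrees of freedom gives $2y_0+\sigma_0\ge3$.

For $1\le t\le L-1$, consider the nonempty set $Z=\{v\in Y:D(v)<t\}$. Its vertices have degree at least 4, since those of degree 3 have $D>L$. The in-degree of each $v\in Z$ thus exceeds its out-degree by at least $2(2-d^+(v))$. So the edges entering $Z$ outnumber those leaving it by at least $2\varphi$. By (1), at least $\delta(Z)+\varphi$ edges enter $Z$.

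Their tails have $D\le t$. At most $2y_t$ of these edges come from $Y$. At most $\sigma_t-(3-\varphi)$ come from $B\cup B'$, because $\sigma_t$ counts these edges as well as the $3-\varphi$ degrees of freedom in $B\cup B'$. Therefore

$$2y_t+\sigma_t\ge3+\delta(Z).\tag{6}$$

The right side is at least 5, and at least 6 if $|Z|\ge2$. We combine this with $2n\ge2|B|+2|B'|-2+2|Y|$.

If one of the blocks is double, Lemma 5 gives

$$2n\ge8L+6+\sum_{t=0}^{L-2}(2y_t+\sigma_t)\ge8L+6+3+5(L-2)=13L-1\ge12L.$$

If both are simple, then $\sigma_t\le2$ for $t<L$. By (6), $y_1\ge2$, so $|Z|\ge2$ for all $t\ge2$. Hence

$$2n\ge6L+8+\sum_{t=0}^{L-1}(2y_t+\sigma_t)-\sigma_{L-1}\ge6L+8+3+5+6(L-2)-2=12L+2.$$

In every case $n\ge6L$. ∎

**Theorem 1.** *Every minimally persistent graph on $n\ge2$ vertices has a directed Henneberg sequence in which each operation reverses only one directed path, possibly empty, of length at most $n/6$. Moreover,*

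$$\lfloor n/6\rfloor-3\le\rho(n)\le\lfloor n/6\rfloor.$$

*Proof.* Let $n\ge3$. A path reduction exists, since otherwise Proposition 2 would apply for every $L\ge2$. Let $L$ be the least cost of one. If $L\ge2$, then $L\le n/6$ by Proposition 2. If $L=1$, all degrees are at least 3, so $n\ge6$ by (T3). Thus $L\le n/6$ in all cases, and induction gives the sequence.

The lower bound is trivial for $n<24$. For $n\ge24$, apply Proposition 1 with $L=\lfloor n/6\rfloor-3$. ∎

**Remark 1.** Such a sequence can be found in polynomial time by repeatedly taking a cheapest path reduction. Admissible pairs are found with the pebble game [8, 11], and paths by breadth-first search.

## 5 Recognizing the graphs that need few reversals

The sequence of Remark 1 is optimal in the worst case, up to an additive constant. We now show that it is hard to come close to the optimum for an individual graph.

We reduce from the following problem. The input is an undirected graph $\Gamma$ whose vertex set is partitioned into $K$ triangles. The task is to distinguish $\alpha(\Gamma)=K$ from $\alpha(\Gamma)\le K-2$, where $\alpha$ is the independence number. This is NP-hard by the standard reduction from 3SAT (cf. [9]). One takes a triangle for each clause, joins the occurrences of opposite literals, and uses two disjoint copies of the result.

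### 5.1 Amplifiers

Fix $M\ge1$ and put $m=2M+1$. A *strip* has vertices $a_1,\dots,a_m$ and all edges $(a_s,a_{s+1})$ and $(a_s,a_{s+2})$. It is minimally rigid. An *amplifier* consists of two strips $a_1,\dots,a_m$ and $b_1,\dots,b_m$, a vertex $i$ called its *lock*, and the edges

$$(a_m,i),\quad(a_m,b_1),\quad(i,a_1),\quad(i,b_1),\quad(a_{m-1},b_2).$$

It is *attached* to a graph by three more edges. Two of them, its *double output*, go from $b_m$ to distinct vertices. The third, its *single output*, goes from $b_{m-1}$ to any vertex.

We call $a_1$ and $a_2$ the *inputs*. If each input of an attached amplifier receives one edge from outside, then all its strip vertices have degree 4.

**Lemma 6.** *An amplifier can be attached to a minimally persistent graph by operations of $\mathcal S$.*

*Proof.* Add $b_m,\dots,b_1$ by vertex additions. Add $i$ with edges to $b_1$ and $b_2$, and then $a_m$ with edges to $i$ and $b_1$. Split $(i,b_2)$ with new vertex $a_{m-1}$ and third vertex $a_m$. Finally, for $s=m-2,\dots,1$, split $(i,a_{s+1})$ with new vertex $a_s$ and third vertex $a_{s+2}$. ∎

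### 5.2 Description of the graph

We define $G=G(\Gamma,M)$ as follows, writing $v\to v',v''$ when $v$ has edges to $v'$ and $v''$.

1. There are three *roots* $z_0,z_1,z_2$, with the edge $(z_1,z_0)$ and with $z_2\to z_0,z_1$.
2. There is a *trigger* $\tau$, whose outgoing edges are given in item 7.
3. For each of the $K$ triangles $T=\{u_1,u_2,u_3\}$, there are five vertices
$$q_T\to\tau,z_2;\quad p_T\to q_T,z_1;\quad g_{u_1}\to p_T,z_0;\quad g_{u_2}\to p_T,z_0;\quad g_{u_3}\to q_T,z_0.$$
4. For each edge $e=uv$ of $\Gamma$, there is a vertex $x_e\to g_u,g_v$.
5. For each vertex $u$ and each edge $e$ of $\Gamma$, there are *ports* $w_u\to g_u,z_1$ and $w_e\to x_e,z_1$. Let $N=|V(\Gamma)|+|E(\Gamma)|$ be their number.
6. There are $Q=3N+9$ amplifiers $A_1,\dots,A_Q$. The double output of $A_h$ goes to the inputs of $A_{h+1}$, and that of $A_Q$ goes to $z_0,z_1$. Each port and each root receives three single outputs, that of $A_1$ going to $z_0$.
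7. The trigger has edges to the two inputs of $A_1$.

The trigger keeps the amplifiers in place. We shall see that it can be removed if $\Gamma$ has a large independent set, and that otherwise a lock has to be removed first.

**Lemma 7.** *The graph $G$ is minimally persistent.*

*Proof.* Let $G^\circ$ be obtained by replacing item 7 with $\tau\to z_0,z_1$. It can be built from the seed $(z_1,z_0)$ by adding the vertices of items 1–5 in order and then attaching $A_Q,\dots,A_1$. So $G^\circ$ is minimally persistent, and $G$ has the same out-degrees.

It remains to show that $\delta(W)\ge3$ in $G$ when $|W|\ge2$. This follows from the same inequality in $G^\circ$, unless $W$ contains $\tau$ and an input $a$ of $A_1$. Assume that it does.

Each amplifier contains the three edge-disjoint directed paths

$$\begin{aligned}
P_1&=a_1a_2a_3\cdots a_m\,b_1b_2b_3\cdots b_m,\\
P_2&=a_1a_3\cdots a_m\,i\,b_1b_3\cdots b_m,\\
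P_3&=a_2a_4\cdots a_{m-1}\,b_2b_4\cdots b_{m-1}.
\end{aligned}$$

In $A_1$, start $P_1$ at $a$, and extend $P_2$ and $P_3$ backwards to $\tau$. Continue $P_3$ along the single output to $z_0$. Continue the other two paths along the double outputs to $z_0$ and $z_1$, crossing each later amplifier by its path $P_2$ and by the part of its path $P_1$ that starts at $a_2$.

We obtain three edge-disjoint paths that start in $W$ and end at $z_0,z_0,z_1$. Each either contains an edge leaving $W$ or ends in $W$. Since $z_0$ has two degrees of freedom and $z_1$ has one, (1) gives $\delta(W)\ge3$. ∎

### 5.3 Building the graph with and without reversals

**Proposition 3.** *If $\alpha(\Gamma)=K$, then $G$ can be built from the seed $(z_1,z_0)$ by operations of $\mathcal S$.*

*Proof.* If a vertex has exactly one in-neighbor $j$ and two out-neighbors $k,l$, then *bypassing it towards $k$* means deleting it and adding $(j,k)$. This undoes a standard edge splitting.

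Let $I$ be an independent set with one vertex in each triangle. For each $u\in I$, lying in $T=\{u_1,u_2,u_3\}$, do the following.

* For each edge $e=uv$ of $\Gamma$, bypass $x_e$ towards $g_v$. As $I$ is independent, no $x_e$ is treated twice and none is bypassed towards $g_u$. So $w_u$ is now the only in-neighbor of $g_u$.
* Bypass $g_u$ towards $z_0$.
* If $u\ne u_3$, then $p_T$ now has one in-neighbor. Bypass $p_T$ towards $z_1$.
* Now $q_T$ has one in-neighbor. Bypass $q_T$ towards $z_2$.

No step creates a repeated edge, since the modified vertex has its other edge to a root different from the new head. At the end $\tau$ has in-degree zero, and we delete it.

Every remaining vertex of items 3–5 has edges to two distinct vertices that precede it in the description. The remaining graph can thus be built by standard vertex additions, followed by the attachment of $A_Q,\dots,A_1$ as in Lemma 6. Adding $\tau$ and undoing the bypasses in the opposite order then produces $G$. ∎

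**Proposition 4.** *If $\alpha(\Gamma)\le K-2$, then $r(G)\ge M/(2N)$.*

*Proof.* Let $X$ be the set of vertices of items 3 and 4. Then $|X|+1=N+2K+1\le2N$.

Read any directed Henneberg sequence backwards from $G$, and let $v^*$ be the first deleted vertex outside $X$. Let $Y\subseteq X$ be the set of vertices deleted before it, and let $G'$ and $G''$ be the graphs just before and just after its deletion.

A reduction never increases a degree. It removes an edge only when it deletes one of its ends. It changes the neighbors of a surviving vertex only when it deletes one of them.

In $G$, every root, port and strip vertex has at least four neighbors outside $X$, so it has degree at least 4 in $G'$. Hence $v^*$ is the trigger or a lock.

We show that it is not the trigger. Applying (T3) to $G$ and to $G'$ gives

$$\sum_{v\notin Y}(\deg_Gv-\deg_{G'}v)=\sum_{y\in Y}(4-\deg_Gy).\tag{7}$$

Let $U=\{u:g_u\in Y\}$, and let $e_\Gamma(U)$ be the number of edges of $\Gamma$ inside $U$. Let $n_0$ be the number of vertices $x_e\in Y$ for which $e$ has no end in $U$. The other vertices $x_e\in Y$ number at most $\sum_{u\in U}\deg_\Gamma u-e_\Gamma(U)$.

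In $G$, each $x_e$ has degree 3, each $g_u$ has degree $\deg_\Gamma u+3$, and each $p_T$ and $q_T$ has degree 4. So the right side of (7) is at most

$$n_0+\sum_{u\in U}\deg_\Gamma u-e_\Gamma(U)-\sum_{u\in U}(\deg_\Gamma u-1)=n_0+|U|-e_\Gamma(U).$$

Each vertex counted by $n_0$ has no neighbor in $Y$, so it still has its three original neighbors when it is deleted. Its deletion lowers the degree of one of them, which is outside $Y$ and is not $\tau$. The vertices other than $\tau$ therefore contribute at least $n_0$ to the left side of (7). It follows that

$$\deg_G\tau-\deg_{G'}\tau\le|U|-e_\Gamma(U)\le\alpha(\Gamma)\le K-2.$$

The middle inequality holds because deleting one end of each edge inside $U$ leaves an independent set. As $\deg_G\tau=K+2$, the trigger has degree at least 4 in $G'$.

So $v^*$ is a lock, and its neighbors are still $a_m,a_1,b_1$. The vertices $a_m$ and $b_1$ are adjacent, and $a_m$ and $a_1$ lie in an intact strip. The new edge of $G''$ therefore joins $a_1$ and $b_1$.

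In $G$, the vertices at distance less than $M$ from $\{a_1,b_1\}$ are the $a_s$ and $b_s$ with $s\le m-2$. Each has two outgoing edges within its strip, and these occur in every graph from $G$ to $G''$. By Lemma 2, at least $M$ of them are reversed in $G''$. At most $2N$ reductions lead from $G$ to $G''$, so one of them has cost at least $M/(2N)$. ∎

**Theorem 2.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a minimally persistent graph $G$ on $n$ vertices.*

1. *$G$ can be built from a seed by standard vertex additions and edge splittings, so that $r(G)=0$.*
2. *Every directed Henneberg sequence for $G$ contains an operation that reverses at least $n^{1-\varepsilon}$ edges.*

*Proof.* Take $G=G(\Gamma,M)$ with $M=(80N^2)^{\lceil1/\varepsilon\rceil}$, which can be constructed in polynomial time. It has $n=Q(4M+3)+2N+2K+4$ vertices. Since $N\ge6K$, we have $M\le n\le40NM$.

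If $\alpha(\Gamma)=K$, the first case holds by Proposition 3. If $\alpha(\Gamma)\le K-2$, Proposition 4 gives

$$r(G)\ge\frac{M}{2N}\ge\frac{n}{80N^2}\ge n^{1-\varepsilon},$$

so the second case holds. ∎

Let $\mathcal T$ consist of $\mathcal S$ and the reversal of one edge whose head has a degree of freedom. In [5], a distance between minimally persistent graphs is defined as the least number of operations of $\mathcal T\cup\mathcal T^{-1}$ leading from one to the other.

**Corollary 2.** *It is NP-complete to decide whether a minimally persistent graph can be built from a seed by operations of $\mathcal S$. For every fixed $b\ge0$, it is NP-complete to decide whether $r(G)\le b$. The distance defined by $\mathcal T\cup\mathcal T^{-1}$ is NP-hard to compute, even when one of the graphs is a seed.*

*Proof.* A sequence of operations can be checked in polynomial time. The first two statements thus follow from Propositions 3 and 4, with $M=1$ and $M=2N(b+1)$ respectively. For the third, the distance from a seed to $G$ is $n-2$ exactly when $G$ can be reached by operations that each add a vertex, that is, by operations of $\mathcal S$. ∎

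## 6 Conclusions and future work

We have shown that the long path reversals used in [5] cannot be avoided by any set of generalized vertex additions and edge splittings. In the plane, $n/6+O(1)$ reversals per operation are sufficient and sometimes necessary. Reversing a single path achieves this bound, so allowing arbitrary sets of edges gains at most three reversals in the worst case. For formations, this means that the arrival of one agent by such an operation can force a fixed fraction of all constraints to change hands, even when the whole assembly is planned in advance.

We have also shown that the graphs generated by the standard operations, or by all confined generalized operations, have no characterization that can be tested in polynomial time, unless P = NP. This contrasts with the undirected case, where Laman's condition provides one.

Several questions remain. The exact value of $\rho(n)$ is one of four consecutive integers, and we have not determined which. The graphs of Section 5 have vertices of large degree, so the complexity for bounded degree or for planar graphs is not settled here. Finally, our lower bounds concern operations that act as vertex additions or edge splittings on the undirected graph, and say nothing about other ways of adding a vertex.

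## References

[1] O. Aichholzer, J. Cardinal, T. Huynh, K. Knauer, T. Mütze, R. Steiner, and B. Vogtenhuber. Flip distances between graph orientations. arXiv:1902.06103, 2019.

[2] G. S. Brodal and R. Fagerberg. Dynamic representations of sparse graphs. In *Proc. 6th Workshop on Algorithms and Data Structures*, pages 342–351, 1999.

[3] G. Marques Domingues, M. H. Nguyen, and S. Solomon. Dynamic edge orientation via random walks: from trees to outerplanar graphs and beyond. arXiv:2608.24776, 2026.

[4] T. Eren et al. Information structures to secure control of rigid formations with leader-follower structure. In *Proc. American Control Conference*, pages 2966–2971, 2005.

[5] J. M. Hendrickx, B. Fidan, C. Yu, B. D. O. Anderson, and V. D. Blondel. Primitive operations for the construction and reorganization of minimally persistent formations. arXiv:cs/0609041, 2006.

[6] J. M. Hendrickx, B. D. O. Anderson, J.-C. Delvenne, and V. D. Blondel. Directed graphs for the analysis of rigidity and persistence in autonomous agent systems. *International Journal of Robust and Nonlinear Control*, 17:960–981, 2007.

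[7] J. M. Hendrickx, B. Fidan, C. Yu, B. D. O. Anderson, and V. D. Blondel. Formation reorganization by primitive operations on directed graphs. *IEEE Transactions on Automatic Control*, 53(4):968–979, 2008.

[8] D. J. Jacobs and B. Hendrickson. An algorithm for two-dimensional rigidity percolation: the pebble game. *Journal of Computational Physics*, 137:346–365, 1997.

[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[10] G. Laman. On graphs and rigidity of plane skeletal structures. *Journal of Engineering Mathematics*, 4:331–340, 1970.

[11] A. Lee and I. Streinu. Pebble game algorithms and sparse graphs. *Discrete Mathematics*, 308(8):1425–1437, 2008.

[12] T. Tay and W. Whiteley. Generating isostatic frameworks. *Structural Topology*, 11:21–69, 1985.
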